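\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The exact step-size threshold for the log-domain Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Log-domain interior-point methods for convex quadratic programming damp the Newton direction $d$ by a multiple of $\|d\|_\infty^2$, whereas barrier methods use the first power of a norm. We show that the square is necessary. For a fixed centering parameter, a continuous step-size rule $\phi(\|d\|_\infty)\in(0,1]$ converges on every regular instance from every starting point if and only if $\phi(r)\le\frac1r\log\frac{r+1}{r-1}$ for all $r>1$. Every other rule of this form cycles on a linear program. Every convergent one can need a number of steps exponential in the initial log-domain distance. We also prove that the classical step size $1/(1+\|d\|_2)$ cycles on a convex quadratic program.
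\end{abstract}

\section{Introduction}
We consider convex quadratic programs (QPs)
\[
 \mbox{minimize }\ \tfrac12x^TWx+c^Tx\qquad\mbox{subject to }\ Ax+b\ge0,
\]
where $A\in\R^{m\times n}$ and $W\succeq0$. Linear programs (LPs) are the case $W=0$. For $\mu>0$, the central-path conditions ask for $x$ and positive $s,\lambda\in\R^m$ with
\[
 A^T\lambda=Wx+c,\qquad s=Ax+b,\qquad s_i\lambda_i=\mu\quad(i=1,\dots,m).
\]
They have a unique solution under the following regularity conditions from~\cite{logdomain}. Every QP in this paper satisfies them, including those we construct.

\begin{ass}\label{ass}
Some $x$ satisfies $Ax+b>0$, the objective has bounded sublevel sets on the feasible region, and $A^TA+W\succ0$.
\end{ass}

\subsection{Log-domain step-size rules}
Permenter~\cite{logdomain} substitutes $\lambda=\sqrt\mu e^v$ and $s=\sqrt\mu e^{-v}$ and applies Newton's method in $v\in\R^m$. The solution $\hat v(\mu)$ is the \emph{centered point}. With $\circ$ denoting the elementwise product, the \emph{Newton direction} $d=d(v,\mu)$ is defined by requiring that, for some $x$,
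\begin{equation}\label{newton}
 \sqrt\mu\,A^T\big(e^v\circ(\ones+d)\big)=Wx+c,\qquad
 \sqrt\mu\,e^{-v}\circ(\ones-d)=Ax+b.
\end{equation}
A \emph{step-size rule} is a continuous function $\phi:[0,\infty)\to(0,1]$. It defines the iteration
\[
 v\leftarrow v+\phi(\|d(v,\mu)\|_\infty)\,d(v,\mu).
\]
We call $\phi$ \emph{globally convergent} if the iterates tend to $\hat v(\mu)$ for every QP, every $\mu>0$ and every starting point.

By~\cite[Theorem 2.3]{logdomain}, the rule $\min(1,2\beta/r^2)$ is globally convergent for $0<\beta<1$, and the long-step algorithm of that paper rests on this fact. The rule looks conservative, since a longer direction produces a shorter move in $v$. One might expect that moving each coordinate by a small constant is safe. Our main result says exactly how much room there is.

\begin{thm}\label{main}
A step-size rule $\phi$ is globally convergent if and only if
\begin{equation}\label{threshold}
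 \phi(r)\le\frac1r\log\frac{r+1}{r-1}\qquad\mbox{for all }r>1.
\end{equation}
If~\eqref{threshold} fails at a single $r$, then the iteration has a nonconstant periodic orbit on some LP, and also on some QP with $W\succ0$.
\end{thm}

The right side of~\eqref{threshold} is $2/r^2+2/(3r^4)+\cdots$. Hence the rule of~\cite{logdomain} is globally convergent exactly when $\beta\le1$. Full steps are allowed up to the root $r\approx1.5434$ of $r\tanh(r/2)=1$ and no further. The rules $1/(1+r)$ and $\min(1,\epsilon/r)$ cycle, however small $\epsilon>0$ is.

\subsection{Prior work}
The closest results are the sufficient conditions of~\cite{logdomain} and of its predecessor for symmetric cones~\cite{geodesic}. We use their divergence function and their bound on its directional derivative. We know of no earlier necessary condition for these step-size rules. Other parameterizations of complementarity are studied in~\cite{implicit}, and our results do not cover them.

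For self-concordant minimization, damping by one plus the Newton decrement converges globally~\cite{nn}, and Hildebrand~\cite{hildebrand} computes the optimal damping near a minimizer. Hall and Vanderbei~\cite{hall} show that the step fraction $2/3$ is sharp for dual convergence of affine scaling. Ascher and Osborne~\cite{ascher} give a cycle for a damped Newton method on general nonlinear equations.

Our necessity proof borrows two ideas. Finding cycles through interpolation and circulant Gram matrices follows Goujaud, Dieuleveut and Taylor~\cite{counter,heavy}. Duality between periodic orbits and frequency-domain certificates comes from control theory~\cite{seiler,scherer}. Our task is to show that no certificate exists beyond the threshold. The example of Section~\ref{sec:barrier} uses a regular polygon, as does Powell's lower bound for Karmarkar's algorithm~\cite{powell}.

\subsection{Outline of contributions}
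Section~\ref{sec:newton} proves that~\eqref{threshold} is sufficient and finds the best worst-case iteration count among convergent rules. Section~\ref{sec:cycles} proves necessity. Its instances come from a separation argument, and we give no bound on their size. Section~\ref{sec:barrier} treats the Euclidean norm $\|d\|$ by a direct construction. There we show that the step size $\min(1,\|d\|^{-p})$ can cycle for $0<p<4/3$ and converges for $p\ge2$. We leave the remaining exponents open.

\section{Newton's method below the threshold}\label{sec:newton}
Fix a QP and $\mu>0$. The \emph{divergence} of $v$ from the centered point is
\[
 h(v):=\sum_{i=1}^m\big(2\cosh(v_i-\hat v_i(\mu))-2\big).
\]
Its sublevel sets are compact. We need the following facts.

\begin{lem}[{\cite[Theorem 2.1 and Lemma 2.2]{logdomain}}]\label{known}
The direction $d=d(v,\mu)$ exists, is unique, depends continuously on $v$, and vanishes only at $\hat v(\mu)$. Moreover, $\langle\nabla h(v),d\rangle\le-h(v)-\|d\|^2$.
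\end{lem}

\subsection{Descent inequality}
We replace the Taylor bound used in~\cite{logdomain} with a bound based on a chord of the exponential function.

\begin{lem}\label{scalar}
Let $a,\delta>0$, $|u|\le\delta$ and $\kappa=\sinh(\delta)/\delta$. Then
\[
 ae^u+a^{-1}e^{-u}-2\le(a+a^{-1}-2)\cosh\delta+\kappa\big((a-a^{-1})u+u^2\big)-u^4/12.
\]
\end{lem}
\begin{proof}
By continuity and the symmetry $(a,u)\mapsto(a^{-1},-u)$, assume $0\le u<\delta$. Put $X=\cosh\delta-\cosh u$ and $Y=\kappa u-\sinh u$. The right side minus the left side is
\[
 a(X+Y)+a^{-1}(X-Y)-2\cosh\delta+2+\kappa u^2-u^4/12.
\]
Convexity of the exponential on $[-\delta,\delta]$ gives $X\pm Y\ge0$. Also,
\[
 0\le Y=u\sum_{j\ge1}\frac{\delta^{2j}-u^{2j}}{(2j+1)!}\le\frac{uX}3.
\]
The first two terms therefore sum to at least $2\sqrt{X^2-Y^2}\ge2X-2Y^2/X\ge2X-uY$. So the whole expression is at least $u\sinh u-2\cosh u+2-u^4/12$, whose Taylor coefficients are nonnegative.
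\end{proof}

\begin{thm}\label{descent}
Let $d=d(v,\mu)$, $r=\|d\|_\infty>0$ and $0<t\le1$. Then
\[
 h(v+td)\le\rho\,h(v)-t(1-t)\|d\|^2-\frac{(tr)^4}{12},
 \qquad \rho:=\cosh(tr)-\frac{\sinh(tr)}r.
\]
\end{thm}
\begin{proof}
Sum Lemma~\ref{scalar} over $i$ with $a=e^{v_i-\hat v_i}$, $u=td_i$ and $\delta=tr$. This gives
\[
 h(v+td)\le h(v)\cosh\delta+\kappa\big(t\langle\nabla h(v),d\rangle+t^2\|d\|^2\big)-\delta^4/12.
\]
Now use Lemma~\ref{known}, $\kappa t=\sinh(tr)/r$ and $\kappa\ge1$.
\end{proof}

For a full step, $\rho=r^2/3+O(r^4)$, compared with $r^2/2$ in~\cite[Theorem 2.2]{logdomain}. In general, $\rho\le1$ if and only if $r\tanh(tr/2)\le1$. This always holds for $r\le1$. For $r>1$ it says $e^{tr}\le(r+1)/(r-1)$, which is~\eqref{threshold}.

\subsection{Global convergence}
The next result contains the sufficiency half of Theorem~\ref{main}, including the case of equality.

\begin{thm}\label{suff}
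Let $t(d)\in(0,1]$ be continuous in $d$, with $\|d\|_\infty\tanh(t(d)\|d\|_\infty/2)\le1$. Then the iteration $v\leftarrow v+t(d)d$ converges to $\hat v(\mu)$ from every starting point.
\end{thm}
\begin{proof}
By Theorem~\ref{descent}, $h$ does not increase. The iterates stay in a compact set, so the step sizes $t_k$ are bounded away from zero. The same theorem gives $\sum_k(t_k\|d_k\|_\infty)^4\le12h(v_0)$. Hence $d_k\to0$, and every limit point of the iterates equals $\hat v(\mu)$.
\end{proof}

\subsection{Iteration count}
Full steps converge quadratically once $h\le\frac12$~\cite[Theorem 2.4]{logdomain}. Let $T_\phi(H)$ be the worst-case number of steps that $\phi$ needs to reach this region, over all QPs, all $\mu$ and all starting points with $h\le H$.

\begin{thm}\label{count}
If $\phi$ satisfies~\eqref{threshold}, then $T_\phi(H)\ge(H-1)/2$ for $H\ge1$. For $\phi(r)=\min(1,2/r^2)$, we have $T_\phi(H)=(\frac12+o(1))H$ as $H\to\infty$.
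\end{thm}
\begin{proof}
Minimize $x\in\R$ subject to $x\ge0$, with $\mu=1$. Writing $w=e^{-v}$, we have $\hat v=0$, $d=w-1$ and $h=w+w^{-1}-2$. Start from the $w>H+1$ with $h=H$. While $w>2$, condition~\eqref{threshold} with $r=w-1$ shows that the next iterate is at least $w(r-1)/(r+1)=w-2$. Since $h\le\frac12$ requires $w\le2$, the lower bound follows.

For the stated rule, $r\tanh(tr/2)<tr^2/2\le1$, and $\rho\to0$ as $r\to0$. Fix $R>\sqrt2$. By Theorem~\ref{descent}, each step with $r\le R$ multiplies $h$ by at most some $\rho_R<1$. Each other step lowers $h$ by at least $2-4/R^2$. Thus $T_\phi(H)\le H/(2-4/R^2)+O_R(\log 2H)$, and $R$ is arbitrary.
\end{proof}

In the example, $|v_0-\hat v|\le\log(H+2)$. Once necessity is proved, every rule therefore either cycles or can take exponentially many steps in the initial distance.

\section{Cycles above the threshold}\label{sec:cycles}
Fix $\mu=1$ and $t\in(0,1]$. A \emph{cycle with step size $t$} is a nonconstant periodic sequence $V_k\in\R^m$ with $V_{k+1}=V_k+t\,d(V_k,1)$. We will choose its coordinates first and then fit a QP to them.

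\subsection{Interpolation}
For a real sequence, write $\Delta v_k=v_{k+1}-v_k$.

\begin{defn}
A \emph{path} is a real sequence $v=(v_k)_{k\in\Z}$. Its \emph{slopes} are $d_k=\Delta v_k/t$. We associate with it the sequences
\[
 s_k=e^{-v_k}(1-d_k),\qquad\lambda_k=e^{v_k}(1+d_k),\qquad\sigma=s-1,\qquad\tau=\lambda-1.
\]
If $v$ has finite support, its \emph{spectrum} is $S_v(\omega)=\sum_{j,k}\sigma_j\tau_k\cos((j-k)\omega)$. If $v$ is $N$-periodic, we use the same formula with $j,k\in\Z_N$ and $\omega\in(2\pi/N)\Z$.
\end{defn}

Replacing $v$ by $-v$ exchanges $s$ and $\lambda$.

\begin{lem}\label{interp}
Let $v^1,\dots,v^J$ be $N$-periodic paths, not all constant, with $S:=\sum_iS_{v^i}\ge0$. Then some QP with $m=2JN$ has a cycle with step size $t$. At each of its points, the entries of the Newton direction are the numbers $\pm d^i_j$, for $1\le i\le J$ and $j\in\Z_N$. Moreover, $W=0$ if $S\equiv0$, and $W\succ0$ if $S>0$.
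\end{lem}
\begin{proof}
Let $V_k$ have entries $\pm v^i_{k+j}$, indexed by $(\pm,i,j)$, and let $D_k=(V_{k+1}-V_k)/t$. Let $\Sigma,\Lambda\in\R^{m\times N}$ have $k$th columns
\[
 e^{-V_k}\circ(\ones-D_k)-\ones,\qquad e^{V_k}\circ(\ones+D_k)-\ones.
\]
The matrix $G=\Sigma^T\Lambda$ has entries $G_{kl}=\sum_{i,j}(\sigma^i_{k+j}\tau^i_{l+j}+\tau^i_{k+j}\sigma^i_{l+j})$. It is symmetric and circulant, with eigenvalues $2S(\omega)\ge0$. Let the columns of $U$ be an orthonormal basis of the row space of $\Sigma$. Then $\Sigma UU^T=\Sigma$, and $GUU^T=G$ because $G=\Lambda^T\Sigma$. Set
\[
 A=\Sigma U,\qquad W=U^TGU,\qquad b=\ones,\qquad c=A^T\ones.
\]
If $x$ is the $k$th column of $U^T$, then $(V_k,D_k,x)$ satisfies~\eqref{newton}. Assumption~\ref{ass} holds because $b>0$, $A$ is injective, and the objective is at least $\|Ax+b\|_1-m$ on the feasible region. The claims about $W$ follow from the eigenvalues of $G$.
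\end{proof}

For the rest of this section, fix $r>1$ with
\begin{equation}\label{above}
 e^{tr}>\frac{r+1}{r-1}.
\end{equation}
Call a path \emph{admissible} if all its slopes lie in $[-r,r]$. We seek admissible paths whose spectra have a positive sum. The dual obstruction is the following.

\begin{defn}
A \emph{certificate} is a sequence $M(l)=\int\cos(l\omega)\,d\nu(\omega)$, where $\nu$ is a probability measure on $[0,\pi]$, such that
\[
 Q(v):=\sum_{j,k}M(j-k)\sigma_j\tau_k\le0
\]
for every admissible path $v$ of finite support.
\end{defn}

A certificate is even and positive semidefinite, with $|M|\le M(0)=1$. We suppose that one exists and derive a contradiction. Write $\hat M(z)=\sum_lM(l)z^l$, and similarly for other sequences. Constants denoted $C$ do not depend on $L$ or on summation indices.

\subsection{Decay of certificates}
We first test $M$ on the \emph{tents} $v_k=ta\max(L-|k|,0)$, where $0<a\le r$ and $L\ge1$ is an integer. Let $q=e^{-ta}$. Near the peak, $\lambda$ is a multiple of the profile
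\[
 p_k=\begin{cases}(1+a)q^{-k},&k<0,\\(1-a)q^k,&k\ge0,\end{cases}
 \qquad\mbox{with sum}\quad\bar p=\frac{(1+a)q+1-a}{1-q}.
\]
Condition~\eqref{above} says precisely that $\bar p<0$ when $a=r$. With $\|p\|^2=\sum_kp_k^2$, define
\begin{equation}\label{theta}
 \theta_a(l)=\begin{cases}
 q^{|l|}\big(\|p\|^2+\bar p+2(1-a^2)|l|\big),&l\le0,\\
 2\bar p+q^l\big(\|p\|^2-\bar p\big),&l\ge0.\end{cases}
\end{equation}

\begin{lem}
For each $a\in(0,r]$, a certificate satisfies
\begin{equation}\label{tent}
 \sum_lM(l)\big[\theta_a(l-L)+\theta_a(-l-L)-2\bar p\big]\le CL^2q^L\qquad(L\ge1).
\end{equation}
\end{lem}
\begin{proof}
Let $(f_k,g_k)=(1,p_k)$ for $k<0$ and $(f_k,g_k)=(p_k,1)$ for $k\ge0$. Summing geometric series shows that $\sum_kp_k(f_{k-l}+g_{k+l})=\theta_a(l)$.

For the tent, $s_k=f_{k+L}$ when $k<0$ and $s_k=g_{k-L}$ when $k\ge0$. So $\sigma$ is within $O(q^L)$ of $(f_{k+L}+g_{k-L}-1)_k$ in $\ell^1$, and $\|\sigma\|_1=O(L)$. Further, $\lambda_k=q^{-L}p_k$ for $-L\le k<L$ and $\lambda_k=1$ otherwise, so $\|q^L\tau-p\|_1=O(Lq^L)$. Since $|M|\le1$,
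\[
 0\ge q^LQ(v)=\sum_lM(l)\sum_kp_k\big(f_{k+l+L}+g_{k+l-L}-1\big)+O(L^2q^L).
\]
Add to this the same inequality with the summation index $l$ replaced by $-l$.
\end{proof}

\begin{lem}\label{decay}
A certificate satisfies $\sum_l|M(l)|e^{t|l|}<\infty$ and $\hat M(1)=0$.
\end{lem}
\begin{proof}
We use four choices of slope.

\emph{The critical slope.} Since $\bar p>0$ at $a=1$ and $\bar p<0$ at $a=r$, some $a\in(1,r)$ has $\bar p=0$. Its value of $q$ is $q_*=(a-1)/(a+1)<e^{-t}$, and $\|p\|^2=2(a-1)^2/(1-q_*^2)$. By~\eqref{theta}, $\theta_a(l)$ equals $2(a-1)^2/(1-q_*)$ times $\Pi(l)-\Pi(l+1)$, where
\[
 \Pi(l)=q_*^{|l|}\Big(\frac1{1-q_*^2}+\max(-l,0)\Big)>0,\qquad
 \hat\Pi(z)=\frac{1-q_*^2}{(1-q_*z)(1-q_*/z)^2}.
\]
Define the bounded sequence $F(L)=\sum_l\Pi(l)M(l+L)$ for $L\in\Z$. Because $1/\hat\Pi$ is a Laurent polynomial, $M$ is a finite linear combination of shifts of $F$. As $M$ is even, it is enough to prove decay of $F$ at $+\infty$.

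Inequality~\eqref{tent} gives $F(L)-F(L-1)\le CL^2q_*^L$ for $L\ge1$. The Ces\`aro means of $F$ tend to $\hat\Pi(1)\nu(\{0\})\ge0$, so $\limsup_{L\to\infty}F(L)\ge0$. Summing the increments beyond $L$, we obtain for each $\gamma\in(q_*,1)$
\begin{equation}\label{lower}
 F(L)\ge-C\gamma^L\qquad(L\in\Z).
\end{equation}
For negative $L$ this follows from boundedness.

\emph{Slope $r$.} The bracket in~\eqref{tent} equals $2|\bar p|$ times the indicator of $|l|<L$, plus a remainder. The remainder is bounded in $\ell^1$ and tends to zero pointwise as $L\to\infty$. Hence $\sum_{l=0}^LM(l)\le C$, and
\[
 \sum_{k=0}^LF(k)\le\sum_l\Pi(l)(C+2|l|)<\infty
\]
uniformly in $L$. With~\eqref{lower}, this gives $\sum_{k\ge0}|F(k)|<\infty$, so $M\in\ell^1$. Letting $L\to\infty$ in~\eqref{tent} now gives $\hat M(1)\le0$. A summable positive semidefinite sequence has $\hat M\ge0$ on the unit circle. Thus $\hat M(1)=0$.

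\emph{Slope $1$.} Here $\theta_1>0$. Fix $\gamma\in(e^{-t},1)$, so that $\sum_l\theta_1(l)\gamma^l$ and $\hat\Pi(\gamma)$ are finite. Since $\hat M(1)=0$, inequality~\eqref{tent} shows that the bounded sequence $P(L)=\sum_l\theta_1(l)M(l+L)$ is at most $C\gamma^L$ on $\Z$. Therefore
\[
 \sum_l\theta_1(l)F(l+L)=\sum_l\Pi(l)P(l+L)\le C\gamma^L.
\]
Bounding the terms with $l\ne0$ on the left by~\eqref{lower} gives $F(L)\le C\gamma^L$. Hence $|M(l)|\le C\gamma^{|l|}$ for each $\gamma\in(e^{-t},1)$.

\emph{Slopes $a<1$.} Since $\hat M(1)=0$, every path of finite support satisfies
\begin{equation}\label{corr}
 Q(v)=\sum_lM(l)K_v(l),\qquad K_v(l):=\sum_j(s_j\lambda_{j+l}-1).
\end{equation}
For the tent, at most $4L$ terms of $K_v(l)$ are nonzero, and each is $O(e^{ta|l|})$. For fixed $l$, we have $K_v(l)/(2L)\to(1-a^2)\cosh(tal)-1$. Dominated convergence gives $\hat M(e^{ta})\le0$. Consequently,
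\[
 \sum_LF(L)z^L=\hat\Pi(1/z)\hat M(z)\le0\qquad(1<z<e^t).
\]
The sum of the negative terms stays bounded as $z\uparrow e^t$. For $L<0$ this holds because $F$ is bounded, and for $L\ge0$ it follows from~\eqref{lower} with $\gamma<e^{-t}$. Monotone convergence yields $\sum_{L\ge0}|F(L)|e^{tL}<\infty$.
\end{proof}

\subsection{Nonexistence of certificates}
This decay is just enough to test $M$ on long stretches of slope $1$, along which $s$ vanishes. A \emph{departure} is an admissible path whose slope is $0$ for all sufficiently negative $k$ and $1$ for all sufficiently large $k$. An \emph{arrival} is defined in the same way with $0$ and $1$ exchanged. Set
\[
 \Gamma(v)=\sum_js_j\sum_kM(j-k)\lambda_k.
\]
This is unchanged by shifting time or adding a constant to $v$. Since $\hat M(1)=0$, we may replace $\lambda$ by $\tau$ in it.

\begin{lem}\label{glue}
If $v$ is a departure and $v'$ is an arrival, then $\Gamma(v)$ and $\Gamma(v')$ are finite and $\Gamma(v)+\Gamma(v')\le0$. Moreover, $\hat M(e^t)=0$.
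\end{lem}
\begin{proof}
First let $w$ be an admissible path with finitely many nonzero slopes. The product $s_j\lambda_{j+l}$ depends only on the slopes from $j$ to $j+l$. So $K_w(l)$ has $O(1+|l|)$ nonzero terms, all bounded, and $\Gamma(w)=\sum_lM(l)K_w(l)$. For large $L$, the path $w^L_k=w_k-w_{k-L}$ is admissible and has finite support. We have $|K_{w^L}(l)|\le C(1+|l|)$, and for fixed $l$ eventually $K_{w^L}(l)=K_w(l)+K_w(-l)$. By~\eqref{corr}, $2\Gamma(w)=\lim_LQ(w^L)\le0$.

Now choose $I$ so that the slopes of $v$ and $v'$ are constant on $k<-I$ and on $k>I$. For $L>2I$, apply the preceding bound to the path $w$ with slopes $d_k+d'_{k-L}-1$. Only $j\le I$ and $j\ge L-I$ contribute to $\Gamma(w)$.

For $j\le I$, normalize the paths to vanish on $k\le-I$. Then $s_j$ is bounded and $|\tau_k|\le Ce^{tk}$. The terms $s_jM(j-k)\tau_k$ are dominated by $Ce^{tj}|M(j-k)|e^{t(k-j)}$, which is summable over $j\le I$ and $k\in\Z$. Their sum therefore tends to $\Gamma(v)$ as $L\to\infty$.

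For $j\ge L-I$, shift time by $L$ and normalize the paths to vanish on $k>I$. Then $s_j$ is bounded for $j\ge-I$, while $\tau_k$ is uniformly bounded and vanishes for $k>I$. The terms are dominated by $C|M(j-k)|$, which is summable over $j\ge-I$ and $k\le I$. Their sum tends to $\Gamma(v')$. This proves the first claim.

In particular, $\Gamma$ is bounded above on departures. Take a departure $v$ and change its slope at time $L$ to $1+\epsilon$, with $|\epsilon|$ small. As $L\to\infty$, the terms with $j\le I$ again tend to $\Gamma(v)$. The only new term is $j=L$. By dominated convergence it tends to
\[
 -\epsilon\Big(2\sum_{l<0}M(l)e^{tl}+(2+\epsilon)M(0)+2e^{t\epsilon}\sum_{l>0}M(l)e^{tl}\Big)=-2\epsilon\hat M(e^t)+O(\epsilon^2).
\]
This increment does not depend on $v$, so it cannot be positive. As $\epsilon$ may have either sign, $\hat M(e^t)=0$.
\end{proof}

To contradict this lemma, we choose paths for which $M$ nearly annihilates $\lambda-s$. Then $\Gamma$ is nearly a square.

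\begin{lem}\label{nocert}
Under~\eqref{above}, no certificate exists.
\end{lem}
\begin{proof}
The function $\hat M$ is analytic near the unit circle, nonnegative on it, and zero at $1$. Hence $\hat M(z)=(2-z-z^{-1})\hat M_0(z)$ for an even summable sequence $M_0$. Since $M\ne0$, the function $\hat M_0$ is positive at all but finitely many points of the circle. For sequences $f,g$ of bounded variation, summation by parts gives
\[
 \sum_jf_j\sum_kM(j-k)g_k=\sum_{j,k}M_0(j-k)\Delta f_j\Delta g_k=:B(f,g).
\]
The form $B$ is symmetric and satisfies $|B(f,g)|\le C\|\Delta f\|_1\|\Delta g\|_1$. By Parseval's identity, $B(f,f)>0$ unless $f$ is constant.

\emph{Some arrival has $\Gamma>0$.} The map $v\mapsto v-t\tanh v$ is an increasing bijection of $(-\infty,0)$. Take a two-sided orbit $(v_k)$, which increases from $-\infty$ to $0$. Its slopes lie in $(0,1)$, and $s_k=\lambda_k=f_k:=1/\cosh v_k$. Keep its values on $[-L,L]$, and continue with slope $1$ on the left and slope $0$ on the right. For these arrivals, $\Delta s$ and $\Delta\lambda$ both tend to $\Delta f$ in $\ell^1$. Thus $\Gamma\to B(f,f)>0$.

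\emph{The supremum of $\Gamma$ over departures is nonnegative.} For $\eta>0$, put $y_k=2e^{tk-\eta}$. Let $v_k=0$ for $k\le0$. For $k\ge0$, choose $d_k$ so that
\[
 \lambda_k-s_k=2\sinh v_k+2d_k\cosh v_k=y_k.
\]
In terms of $u_k=v_k-tk+\eta$, this means
\begin{equation}\label{track}
 u_0=\eta,\qquad u_{k+1}=u_k-t(1-d_k),\qquad 1-d_k=(1+\tanh v_k)(1-e^{-u_k}).
\end{equation}

There are arbitrarily large $\eta$ for which $u_k\ge0$ for all $k\ge0$. Indeed, suppose $u_k<0$ when $\eta=\eta_0$. The function $\min_{0\le j\le k}u_j$ is continuous in $\eta$ and is at least $\eta-2tk$. It therefore vanishes at some $\eta>\eta_0$. For that $\eta$, the sequence $u$ is positive until it reaches zero, where it stays.

Fix such an $\eta$. By~\eqref{track}, $|d_k|\le1$ and $u_k$ decreases to zero, while $v_k\to\infty$. Either $u$ is eventually zero, or $u_{k+1}/u_k\to1-2t<e^{-t}$. In both cases $e^{tk}u_k\to0$.

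Replace $v_k$ by $tk-\eta$ for all $k>L$. For large $L$ this gives a departure. Its residual $\xi=\lambda-s-y$ vanishes except for
\[
 \xi_k=-y_k\quad(k<0),\qquad \xi_L=-2\cosh(v_L)u_{L+1}/t.
\]
Taking $\eta$ large and then $L$ large makes $\|\xi\|_1$ arbitrarily small. Since $\hat M(e^t)=0$, the sequence $y$ contributes nothing to $\Gamma$. Hence
\[
 \Gamma=B(s,s+\xi)=B(s+\xi/2,s+\xi/2)-B(\xi,\xi)/4\ge-C\|\xi\|_1^2,
\]
where $C$ depends only on $M$. The two constructions together contradict Lemma~\ref{glue}.
\end{proof}

\subsection{Construction of cycles}
\begin{thm}\label{cycle}
Let $t\in(0,1]$ and $r>1$ satisfy~\eqref{above}. Then some LP, and some QP with $W\succ0$, has a cycle with step size $t$ along which $\|d\|_\infty=r$.
\end{thm}
\begin{proof}
Consider the convex cone in $C[0,\pi]$ generated by the spectra of admissible paths of finite support. Suppose it missed the open cone of strictly positive functions. The Hahn--Banach and Riesz theorems would give a probability measure $\nu$ with $\int S_v\,d\nu\le0$ for all these paths, and so a certificate. By Lemma~\ref{nocert}, some finite nonnegative combination of spectra is therefore strictly positive.

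Perturbing and scaling its coefficients, we may take them to be integers, so large that the sum stays positive after we add one tent of slope $r$. List each path with its multiplicity, and extend it periodically with a common large period $N$. This preserves its spectrum on $(2\pi/N)\Z$. The total spectrum $S$ is positive, so Lemma~\ref{interp} gives the QP.

For the LP, we cancel $S$ with many small paths. Given an even sequence $y$ on $\Z_N$, let $w(y)$ be the unique $N$-periodic solution of $w+\Delta w/t=y$. The path $\epsilon w(y)$ has $\sigma=-\epsilon y+O(\epsilon^2)$ and $\tau=\epsilon y+O(\epsilon^2)$. Thus $\epsilon^{-2}S_{\epsilon w(y)}$ extends analytically to $\epsilon=0$, where it equals $-\tilde y^2$ for $\tilde y(\omega)=\sum_ky_k\cos k\omega$.

The map $y\mapsto\tilde y$ is a linear bijection onto the even functions of the $N$ frequencies. At $\tilde y=\sqrt S>0$, the derivative of $y\mapsto-\tilde y^2$ is invertible. By the implicit function theorem, the equation $\epsilon^{-2}S_{\epsilon w(y)}=-S$ has a solution $y(\epsilon)$ that stays bounded as $\epsilon\to0$. Choose $\epsilon$ so that $\epsilon^{-2}$ is an integer and this path is admissible. Adding $\epsilon^{-2}$ copies of it makes the total spectrum zero, and Lemma~\ref{interp} gives the LP.
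\end{proof}

If~\eqref{threshold} fails at $r$, apply this result with $t=\phi(r)$. Together with Theorem~\ref{suff}, this proves Theorem~\ref{main}.

\section{Comparison with barrier damping}\label{sec:barrier}
The primal barrier method uses the same direction $d$, but updates $s$ to $s\circ(\ones-td)$ instead of $s\circ e^{-td}$~\cite[Proposition 4.1]{logdomain}. At a strictly feasible point of an LP, $\|d\|$ is its Newton decrement, and the step size $1/(1+\|d\|)$ converges~\cite{nn}. Theorem~\ref{main} does not settle whether this step size works in the log domain, since its cycles may have very large Euclidean norm. The next construction does.

\begin{thm}\label{euclid}
There are absolute constants $t_0,C_0>0$ with the following property. If $0<t\le t_0$ and $R\ge C_0t^{-3/4}$, then some QP has a cycle with step size $t$ along which $\|d\|=R$.
\end{thm}
\begin{proof}
We find a sharply peaked periodic path for which $\sigma$ is a sinusoid. Its shifts then give the sides of a regular polygon in Lemma~\ref{interp}, and only one frequency needs checking.

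\emph{Trial paths.} Let $t$ be small, $N=\lceil2\pi/t\rceil$ and $\omega=2\pi/N\in[t/2,t]$. Let $\epsilon$ lie in $\mathcal I=[36t,c_0\sqrt t]$, where $c_0\le1$ is chosen below. Let $\mathcal Y$ be the compact convex set of $N$-periodic sequences $y$ with $y_0=0$ and $|\Delta y_k|\le18\omega^2$. For $y\in\mathcal Y$, define
\[
 w^0_k=\epsilon^2+2-2\cos\omega k,\quad w=w^0+y,\quad
 \xi_k=\frac{\Delta w_k}{w_k},\quad d_k=-\frac{\log(1+\xi_k)}t.
\]
For $|k|\le N/2$, we have $w^0_k\ge\epsilon^2+(2\omega k/\pi)^2\ge\epsilon\omega|k|\ge2|y_k|$. Hence $w^0/2\le w\le3w^0/2$. The sequence $\sqrt{w^0}$ changes by at most $\omega$ per step, so $|\Delta w_k|\le2\omega\sqrt{w^0_k}+19\omega^2\le3\omega\sqrt{w^0_k}$. It follows that $|\xi_k|\le6\omega/\sqrt{w^0_k}\le1/6$ and
\begin{equation}\label{err}
 0\le E_k:=w_k\big(\xi_k-\log(1+\xi_k)\big)\le w_k\xi_k^2\le18\omega^2.
\end{equation}

Let $D=\sum_kd_k^2$, where unrestricted sums run over one period. We have $d_k^2=O(1/w^0_k)$ and $\sum_k1/w^0_k=O(1/(\epsilon t))$. For $k_1=\lceil4\epsilon/\omega\rceil\le N/2$, the bounds above give $w_{k_1}\ge3\epsilon^2=3w_0$, and $w_k\le39\epsilon^2$ for $0\le k\le k_1$. So $t|\sum_{0\le k<k_1}d_k|\ge1$, and Cauchy--Schwarz gives
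\begin{equation}\label{energy}
 \frac1{10\epsilon t}\le\frac1{t^2k_1}\le\sum_{0\le k<k_1}d_k^2\le D\le\frac{C_1}{\epsilon t}.
\end{equation}
The constant $C_1$, and $C_2$ below, are absolute and independent of $c_0$.

\emph{Fixed point.} Put $D_1=2C_1/(c_0t^{3/2})$ and $C_0^2=4C_1/c_0$. Since $R^2\ge2D_1$, we can write $R^2=2JD_*$ with $J$ a positive integer and $D_1\le D_*<2D_1$. For small $t$, \eqref{energy} shows that $D>D_*$ at the left end of $\mathcal I$ and $D<D_*$ at the right end, for every $y\in\mathcal Y$.

Let $g$ be the periodic solution of $\Delta g_k=E_k-tg_k$. Each $tg_k$ is a weighted average of the $E_j$, so $g-g_0\in\mathcal Y$ by~\eqref{err}. Brouwer's theorem gives a fixed point of
\[
 (\epsilon,y)\mapsto\big(\operatorname{proj}_{\mathcal I}(\epsilon+D-D_*),\ g-g_0\big).
\]
Its $\epsilon$ cannot be an endpoint of $\mathcal I$, so $D=D_*$. Moreover,
\[
 w_k(1-d_k)=w_k+(\Delta w_k-E_k)/t=w^0_k+\Delta w^0_k/t-g_0.
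\]
This is a sinusoid of frequency $\omega$ plus the constant $\bar s=\epsilon^2+2-g_0$. Since $0\le g_0\le18t$, we have $\bar s\in[1,3]$. The path $v=\log(\bar s/w)$ has slopes $d$, and its $\sigma$ is a sinusoid of mean zero.

\emph{Spectrum.} It follows that $S_v$ vanishes except at $\pm\omega$, where by Parseval's identity it has the sign of
\[
 \sum_k\sigma_k\tau_k=\sum_k(s_k-1)\lambda_k=N-D-\sum_ke^{v_k}(1+d_k).
\]
Periodicity gives $\sum_ke^{v_k}(e^{td_k}-1)=0$. Using $e^u-1-u\ge u^2/3$ for $|u|\le1$, and then~\eqref{energy}, we obtain
\[
 \sum_k\sigma_k\tau_k\ge\frac t3\sum_ke^{v_k}d_k^2-\sum_ke^{v_k}-D
 \ge\frac1{1170\,\epsilon^3}-\frac{C_2}{\epsilon t}.
\]
This is nonnegative if $c_0^2\le1/(1170C_2)$. Apply Lemma~\ref{interp} to $J$ copies of $v$. The resulting cycle has $\|d\|^2=2JD_*=R^2$.
\end{proof}

Consequently, a positive step size $\phi(\|d\|)$ cycles on some QP whenever $\phi(R)\to0$ and $\limsup_{R\to\infty}R^{4/3}\phi(R)=\infty$. This includes $1/(1+\|d\|)$ and $\min(1,\|d\|^{-p})$ for $0<p<4/3$. Taking $R=C_0t^{-3/4}$ gives cycles whose steps have arbitrarily small Euclidean length $C_0t^{1/4}$. For $p\ge2$, the step size $\min(1,\|d\|^{-p})$ converges by Theorem~\ref{suff}.

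\end{document}
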